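\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,fullpage}
\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\cov{\operatorname{Cov}}

\title{A total positivity analysis of fast and slow errors in
time-dependent Wiener diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Whether errors are faster or slower than correct responses is a standard test
of models of decision making. When the drift rate changes during a decision,
the prediction is usually obtained by computing the two first passage time
densities for particular parameter values.

We use total positivity to obtain predictions that need no such computation.
For a multistage Wiener process started midway between constant thresholds,
accuracy is a nondecreasing (nonincreasing) function of decision time if and
only if the ratios of drift rate to squared diffusion rate are nondecreasing
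(nonincreasing) across stages. In the same model, moving evidence earlier
strictly raises overall accuracy, yet strictly lowers accuracy at every
decision time after the rearrangement. For nonnegative drift, the sufficient
conditions extend to thresholds that move in the same direction as these
ratios. With constant noise and thresholds, a nonnegative falling drift still
gives stochastically slower errors when stage durations are random and
independent, whereas the fast errors of a rising drift can be reversed.
Finally, we characterize monotone accuracy for unbiased Ornstein-Uhlenbeck
models with positive stagewise drifts and constant leak, noise and thresholds.
\end{abstract}

\maketitle

\section{Introduction}

Diffusion between two absorbing boundaries is a standard description of
two-alternative decisions \citep{RR98,Bogacz06}. In the simplest version,
evidence starts midway between the boundaries and accumulates at a constant
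mean rate. The choice is then independent of the decision time
\citep{Stone60}, so errors take exactly as long as correct responses.
Experiments rarely show this pattern, and much of the model's later
development was driven by the discrepancy. Variable starting points produce
fast errors \citep{Laming68}, and drift rates that vary across trials produce
slow errors \citep{RR98}. For constant nonzero drift, accuracy falls or rises
with decision time exactly when the thresholds collapse or expand
\citep{FSS18}.

The drift may also change within a trial. \citet{SFCLS15}, extending
\citet{Ratcliff80}, analyzed a multistage model in which the parameters are
piecewise constant. They expressed the distributions of correct and error
times as nested integrals of infinite series, with one integral for each
stage. These expressions do not reveal which distribution is the slower one.
Computations indicate that the order of the stages matters
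\citep{DO14,DO16}, but we know of no general theorem to that effect.

In this article we ask which sequences of stages make accuracy a monotone
function of decision time, for an unbiased starting point. We first review
total positivity for a single stage and apply it to two stages. The main
results, including the answer for constant thresholds, are in
\S\ref{sec:multi}. Time-varying thresholds and random stage durations are
treated in \S\ref{sec:thresholds} and \S\ref{sec:random}, and the
Ornstein-Uhlenbeck (O-U) model in \ref{app:ou}. We close with examples and a
comparison with earlier work.

\section{Notation and terminology}

\subsection{The multistage model}

We use the parameterization of \citet{SFCLS15}. Evidence evolves as
\begin{equation}\label{eq:model}
dx(t)=\mu(t)\,dt+\sigma(t)\,dW(t),\qquad x(0)=0 .
\end{equation}
The starting point is unbiased throughout the paper. There are switching times
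$0=t_0<t_1<\dots<t_n=\infty$. On the $i$-th \emph{stage} $[t_{i-1},t_i)$ the
drift rate is $\mu_i$, the diffusion rate is $\sigma_i>0$, and the thresholds
are $\pm\zeta_i$ with $\zeta_i>0$. Until \S\ref{sec:thresholds}, all $\zeta_i$
equal $\zeta$. We call
\[
s_i=\mu_i/\sigma_i^2
\]
the \emph{signal} in stage $i$. The first passage time (FPT) is
$\tau=\inf\{t:|x(t)|\ge\zeta(t)\}$. The response is \emph{correct} ($+$) if
$x(\tau)>0$ and an \emph{error} ($-$) otherwise, with probabilities $P^\pm$.
When the drift takes negative values, these names are only labels.

On the clock $\int_0^t\sigma(u)^2du$, the process has unit diffusion rate and
drift $s_i$. This change of clock preserves the response and the order of
decision times. In the derivations we therefore set $\sigma=1$ and
$\mu_i=s_i$.

\subsection{Fast and slow errors}

Let $\nu^\pm(I)$ be the probability that $\tau\in I$ and the response is
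$\pm$. Let $f^\pm(t)$ be the corresponding densities within stages. The
\emph{conditional log odds}
\[
L(t)=\log\frac{f^+(t)}{f^-(t)},\qquad t>0,
\]
taken left-continuous at the switching times, determines the accuracy
$1/(1+e^{-L(t)})$ of decisions made at time $t$. We say that \emph{errors are
fast} if
\begin{equation}\label{eq:fast}
\nu^+(I)\,\nu^-(J)\le\nu^-(I)\,\nu^+(J)
\quad\text{whenever the interval $I$ precedes the interval $J$,}
\end{equation}
and that \emph{errors are slow} if the reverse inequality always holds. This
is the likelihood ratio order. For constant thresholds, \eqref{eq:fast} says
that $L$ is nondecreasing. Taking $I=(0,t]$ and $J=(t,\infty)$ gives
$\prob[\tau\le t\mid-]\ge\prob[\tau\le t\mid+]$, so \eqref{eq:fast} orders all
quantiles as well as the means.

The \emph{surviving density} is defined by
$p(x,t)\,dx=\prob[x(t)\in dx,\ \tau\ge t]$. Since $f^\pm$ are the fluxes of
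$p$ through the thresholds,
\begin{equation}\label{eq:r}
L(t)=\lim_{x\uparrow\zeta_i}r(x,t)\quad\text{for }t_{i-1}<t\le t_i,
\qquad\text{where }r(x,t)=\log\frac{p(x,t)}{p(-x,t)} .
\end{equation}

\section{Total positivity applied to the single-stage model}\label{sec:single}

\subsection{The likelihood ratio order}

For nonnegative functions on the line, write $p\preceq\tilde p$ if
$p(x)\tilde p(y)\ge p(y)\tilde p(x)$ for all $x<y$. For positive functions
this means that $\tilde p/p$ is nondecreasing. Two such relations may be
multiplied together. A kernel $K\ge0$ is \emph{totally positive of order two}
(TP$_2$) if $K(x,\cdot)\preceq K(y,\cdot)$ for $x<y$. Our basic tool is the
composition formula \citep{Karlin68}
\begin{multline}\label{eq:comp}
\int pA\int\tilde pB-\int pB\int\tilde pA\\
=\iint_{x<y}\big[p(x)\tilde p(y)-p(y)\tilde p(x)\big]
\big[A(x)B(y)-A(y)B(x)\big]\,dx\,dy .
\end{multline}
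It shows in particular that integration against a TP$_2$ kernel preserves
$\preceq$.

\subsection{Applications to the single-stage model}

Consider one stage with thresholds $\pm\zeta$ and dynamics
$dx=b(x)\,dt+dW$. We allow any smooth $b$ in order to cover the O-U model. Let
$K_h(x,y)$ be the density of moving from $x$ to $y$ in time $h$ without
absorption, and let $k^\pm(x,h)$ be the FPT densities from $x$. We use the
following standard facts. For $h>0$, the kernel $K_h$ is positive between the
thresholds, smooth up to them, and zero on them. The densities
\[
k^\pm(x,h)=\lim_{y\to\pm\zeta}\frac{K_h(x,y)}{2(\zeta-|y|)}
\]
are positive, bounded in $x$ for each $h$, and real analytic in $h>0$.
Finally, $K_h$ is TP$_2$ \citep{KM59}.

Put $\Phi(x)=\int_0^xb$ and $V=(b^2+b')/2$. By Girsanov's theorem, the law of
the process up to $\tau$ has density
$\exp\big(\Phi(x(\tau))-\Phi(x(0))-\int_0^\tau V(x(u))\,du\big)$ relative to
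Brownian motion. Hence, uniformly in $x$,
\begin{equation}\label{eq:k}
k^\pm(x,h)=e^{\Phi(\pm\zeta)-\Phi(x)+O(h)}\,\kappa(\zeta\mp x,h),\qquad
\kappa(z,h)=\sum_{j\in\mathbb Z}\frac{z+4j\zeta}{\sqrt{2\pi h^3}}\,
e^{-(z+4j\zeta)^2/2h}.
\end{equation}
For constant drift $b=s$, the $O(h)$ term equals $-s^2h/2$.

Now start the stage from a nonzero integrable density $p$ on
$(-\zeta,\zeta)$. Write $f_p^\pm(h)=\int p(x)k^\pm(x,h)\,dx$ and
$L_p=\log(f_p^+/f_p^-)$. The following property, derived in \ref{app:single},
says that the advantage of a better initial condition wears off monotonically.

\medskip\noindent{\bf The fading property.}
\emph{Suppose that $p\preceq\tilde p$. If the two densities are proportional,
then $L_{\tilde p}=L_p$. Otherwise $L_{\tilde p}-L_p$ is positive and strictly
decreasing on $(0,\infty)$, and the two surviving densities remain ordered and
nonproportional at all later times.}

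\section{Analysis of the two-stage model}\label{sec:two}

Suppose first that the signal has a constant value $s$. By Girsanov's theorem
and symmetry, $p(x,t)$ is $e^{sx}$ times an even function of $x$, even if the
thresholds change between stages. Thus
\begin{equation}\label{eq:const}
r(x,t)=2sx,\qquad L(t)=2s\zeta_i\quad\text{for }t_{i-1}<t\le t_i .
\end{equation}
For a stage with signal $s$ and an arbitrary initial density $p$, equation
\eqref{eq:k} gives
\begin{equation}\label{eq:stage}
e^{L_p(h)}=\frac{\int p(x)\,e^{s(\zeta-x)}\kappa(\zeta-x,h)\,dx}
{\int p(-x)\,e^{-s(\zeta-x)}\kappa(\zeta-x,h)\,dx}.
\end{equation}
As $h\to\infty$, the function $e^{\pi^2h/8\zeta^2}\kappa(\zeta-x,h)$ converges
uniformly to a positive multiple of the even function $\cos(\pi x/2\zeta)$.
Therefore $L_p(h)\to2s\zeta$.

In the two-stage model, $p(x,t_1)=e^{s_1x}E(x)$ with $E$ even. Compare this
with the initial density $e^{s_2x}E(x)$, for which \eqref{eq:stage} gives the
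constant log odds $2s_2\zeta$. The fading property shows that $L$ increases
strictly to $2s_2\zeta$ during the second stage if $s_1<s_2$, and decreases
strictly to it if $s_1>s_2$.

The onset of this change does not depend on the earlier history or on the
threshold. At any switch of a multistage model with constant thresholds, and
on the original clock,
\begin{equation}\label{eq:cusp}
L(t_i+h)=L(t_i)+4(s_{i+1}-s_i)\,\sigma_{i+1}\sqrt{2h/\pi}+O(h)
\qquad\text{as }h\downarrow0 .
\end{equation}
This is derived in \ref{app:single}. In particular, $L$ is continuous.

\section{Analysis of the multistage model}\label{sec:multi}

After two different stages, the surviving density is in general no longer an
exponential times an even function. It can still be compared with the
surviving density of a simpler model, as we show in \ref{app:compare}. A tilde
marks quantities belonging to a second model.

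\medskip\noindent{\bf The comparison principle.}
\emph{Let two multistage models have the same diffusion rates and the same
thresholds, which may vary between stages. If}
\begin{equation}\label{eq:tail}
\int_u^T\mu(v)\,dv\le\int_u^T\tilde\mu(v)\,dv\qquad\text{for all }u\in[0,T],
\end{equation}
\emph{then $p(\cdot,T)\preceq\tilde p(\cdot,T)$.}

\medskip
The results that follow are numbered consecutively through the paper. Those in
this section assume constant thresholds and are derived in \ref{app:multi}.

\subsection{Conditional accuracy during the $i$-th stage}

For $j<i$, define the average signal over stages $j,\dots,i-1$ by
\[
\bar s_{j,i}=\frac{\sum_{l=j}^{i-1}\mu_l\,(t_l-t_{l-1})}
{\sum_{l=j}^{i-1}\sigma_l^2\,(t_l-t_{l-1})}.
\]
\begin{enumerate}
\item[(i)] Let $i\ge2$. If $s_i\ge\bar s_{j,i}$ for all $j<i$, then $L$ is
nondecreasing and at most $2s_i\zeta$ on $(t_{i-1},t_i)$. If
$s_i\le\bar s_{j,i}$ for all $j<i$, then $L$ is nonincreasing and at least
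$2s_i\zeta$ there. In either case the monotonicity is strict if
$s_i\ne s_{i-1}$.
\end{enumerate}
Thus a stage need not have the largest signal so far for accuracy to rise
throughout it. It is enough that it exceeds the average over every window that
ends where the stage begins.

\subsection{Conditional accuracy in the whole multistage model}

\begin{enumerate}
\item[(ii)] Errors are fast if and only if $s_1\le\dots\le s_n$, and slow if
and only if $s_1\ge\dots\ge s_n$. In these cases $L$ equals $2s_1\zeta$ until
the signal first changes, and then moves strictly monotonically towards
$2s_n\zeta$.

\item[(iii)] Fix $\mu_i$, $\sigma_i$ and $\zeta$. Then
$\expt[\tau\mid-]\le\expt[\tau\mid+]$ for every choice of switching times if
and only if $s_1\le\dots\le s_n$. The inequality between the means is then
strict unless all $s_i$ are equal. The same holds with all inequalities
reversed.

\item[(iv)] If two models with the same $\sigma(t)$ and $\zeta$ satisfy
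\eqref{eq:tail}, then $L(T)\le\tilde L(T)$. In particular, $\mu\le\tilde\mu$
implies $L\le\tilde L$ at all times.

\item[(v)] Let two models have the same $\sigma(t)$ and $\zeta$ but different
drifts. Suppose that the second delivers the same evidence earlier, in the
sense that
\[
D(t)=\int_0^t\big(\tilde\mu(v)-\mu(v)\big)\,dv
\]
is nonnegative for all $t$ and zero for $t\ge T$. Then
\[
\tilde P^+>P^+,\qquad\text{but}\qquad\tilde L(t)<L(t)\quad\text{for all }t>T .
\]
\end{enumerate}
The reversal in (v) is a selection effect. Without thresholds, the two
processes would coincide after time $T$. With thresholds, early evidence ends
some favorable trials sooner and keeps some unfavorable trials alive. Both
changes help overall accuracy, and both leave a worse population of undecided
trials.

\section{Time-varying thresholds for the multistage process}
\label{sec:thresholds}

We now let $\zeta_i$ depend on the stage. When the thresholds drop at $t_i$,
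the trials caught outside the new thresholds end at once, so $\nu^\pm$ have
atoms. Definition \eqref{eq:fast} takes these atoms into account. The
following results are derived in \ref{app:multi}.
\begin{enumerate}
\item[(vi)] Fix the drift rates, diffusion rates and switching times, and let
$i\ge2$. Then $L$ is nondecreasing on $(t_{i-1},t_i)$ for every choice of
$\zeta_1,\dots,\zeta_n$ if and only if $s_i\ge\bar s_{j,i}$ for all $j<i$. It
is nonincreasing there for every such choice if and only if
$s_i\le\bar s_{j,i}$ for all $j<i$.

\item[(vii)] Suppose that the signal is nonnegative. If the signal and the
threshold are both nondecreasing in time, errors are fast. If both are
nonincreasing, errors are slow. This holds for multistage models. It also
holds for \eqref{eq:model} with any finite, nonnegative, monotone signal
$\mu(t)/\sigma(t)^2$ on $[0,\infty)$, provided that $\zeta(t)$ is positive and
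locally Lipschitz, and $\sigma(t)$ is measurable and lies between two positive
constants.
\end{enumerate}
By (vi), the condition in (i) is the best possible one that makes no reference
to the thresholds.

\section{Random stage durations}\label{sec:random}

In attention-switching models, the switching times vary between trials
\citep{DO14}. Let $\sigma$ and $\zeta$ be constant, and let the drift be
$\mu(t;\xi)$, where $\xi=(\xi_1,\dots,\xi_m)$ has independent real components
and is independent of $W$.
\begin{enumerate}
\item[(viii)] Suppose that $\mu(t;\xi)$ is nondecreasing in each $\xi_j$, and
that for each $\xi$ it is a nonnegative, nonincreasing function of $t$ with
finitely many stages. Then
\[
\prob[\tau\le t\mid+]\ge\prob[\tau\le t\mid-]\qquad\text{for all }t .
\]
The corresponding statement for rising drift is false. For any
$0<\mu_1<\mu_2$, there is a distribution of $t_1$ for which the two-stage
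model has $\expt[\tau\mid-]>\expt[\tau\mid+]$, although errors are fast for
every fixed $t_1$.
\end{enumerate}
The hypothesis covers $\mu_1\ge\dots\ge\mu_n\ge0$ with arbitrary independent
stage durations, because lengthening a stage can only raise the drift at a
given time. It also allows the drift to be multiplied by an independent
nonnegative random gain. The derivation is in \ref{app:random}.

\section{Examples}

\subsection{A four-stage process}

\citet{SFCLS15} consider drift rates $(0.1,0.2,0.05,0.3)$, diffusion rates
$(1,1.5,1.25,2)$, switching times $1,2,3$, and $\zeta=2$. We replace their
starting point $-0.2$ by $0$. To three decimals, the signals are
$(0.100,0.089,0.032,0.075)$. Hence $L=0.4$ during the first stage. By (i), $L$
decreases strictly on $(1,3)$, even though the drift doubles at $t=1$. The
last signal is smaller than the first two, but it exceeds all three averages
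\[
\bar s_{1,4}\approx0.073,\qquad\bar s_{2,4}\approx0.066,\qquad
\bar s_{3,4}=0.032 .
\]
So $L$ increases strictly on $(3,\infty)$, with limit $0.3$. The least
accurate decisions are those made at $t=3$.

\subsection{Gradually increasing drift}

The same authors approximate a narrowing focus of attention by twenty stages
with $\mu_i=-0.2+0.0263(i-1)$, $\sigma_i=1$ and $\zeta=2$. By (ii), $L$ rises
from $-0.8$ towards approximately $1.2$, strictly after the first stage.
Conditional accuracy therefore crosses chance level exactly once.

\subsection{Exchanging two stages}

Let $\sigma=1$ and $(t_1,t_2)=(1,2)$, and compare the drift sequences
$(2,0,1)$, $(1,1,1)$ and $(0,2,1)$. By (v), overall accuracy strictly
decreases along this list, while the accuracy of decisions made at any given
time $t>2$ strictly increases along it.

\subsection{An extra turning point}

Accuracy can change direction more often than the signal does. Take the
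signals $(0,1,1-\eta)$ with $\eta>0$. By (i), $L$ rises during the second
stage to a value $L(t_2)$ that does not depend on $\eta$, and
$L(t_2)<2\zeta$ by \S\ref{sec:two}. By \eqref{eq:cusp}, $L$ then falls. For
small $\eta$ its limit $2(1-\eta)\zeta$ exceeds $L(t_2)$, so it must rise
again.

\section{Discussion}

We have shown that, for an unbiased start and constant thresholds, a
multistage Wiener model has monotone conditional accuracy exactly when its
signals are monotone. The closest earlier theorems concern constant drift.
\citet{FSS18} obtain their characterization by thresholds from the identity
\eqref{eq:const}. That identity fails once the signal varies, and (vii)
extends its sufficiency part to this setting. \citet{NV26} prove strict
monotonicity of the conditional odds for constant drift with a biased starting
point. They also exhibit a birth-death chain whose conditional odds change
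direction twice, so the O-U result in \ref{app:ou} is not a general feature of
time-homogeneous models. For multistage models, the connection between stage
order and error speed was explored numerically by \citet{DO14,DO16}. Slow
errors in models with recurrent excitation are familiar from \citet{WW06} and
\citet{RL08}.

Several of our tools are borrowed. Total positivity of FPT densities goes back
to \citet{Karlin64}, and \citet{NV26} use analyticity to make it strict, as we
do. The comparison principle rests on the monotonicity of a conditioned
Brownian path in its confining boundaries, which appears in related forms in,
for example, \citet{CH14}. The square root in \eqref{eq:cusp} is a time-domain
counterpart of the high-frequency response of integrate-and-fire neurons
\citep{BCFA01}. The monotonicity of decision time in the drift, proved in
\ref{app:random} for nonnegative time-dependent drifts, is known for constant
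drift \citep{EPR23,GM24}. The argument in \ref{app:ou} adapts the duplicate
variables of \citet{Lebowitz74}.

The results give the modeler tests that do not require fitting. For example,
an unbiased multistage model with constant thresholds, nondecreasing signal
and no across-trial variability cannot produce a decline in conditional
accuracy, however many stages it has. Result (viii) shows that the last
assumption matters. Result (v) shows that an experiment can find an advantage
for early evidence when all trials are counted, and for late evidence when
only slow trials are counted, although the observer integrates perfectly. We
have not characterized the shape of $L$ during a stage whose signal lies
strictly between the smallest and largest of the averages $\bar s_{j,i}$. Nor
have we treated O-U models with moving thresholds.

\section{Bibliography}
{\footnotesize
\renewcommand{\bibsection}{}
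\begin{thebibliography}{99}

\bibitem[Bogacz et~al.(2006)]{Bogacz06}
Bogacz, R., Brown, E., Moehlis, J., Holmes, P., Cohen, J.~D., 2006. The
physics of optimal decision making. Psychological Review 113, 700--765.

\bibitem[Brunel et~al.(2001)]{BCFA01}
Brunel, N., Chance, F.~S., Fourcaud, N., Abbott, L.~F., 2001. Effects of
synaptic noise and filtering on the frequency response of spiking neurons.
Physical Review Letters 86, 2186--2189.

\bibitem[Corwin and Hammond(2014)]{CH14}
Corwin, I., Hammond, A., 2014. Brownian Gibbs property for Airy line
ensembles. Inventiones Mathematicae 195, 441--508.

\bibitem[Diederich and Oswald(2014)]{DO14}
Diederich, A., Oswald, P., 2014. Sequential sampling model for multiattribute
choice alternatives with random attention time and processing order. Frontiers
in Human Neuroscience 8, 697.

\bibitem[Diederich and Oswald(2016)]{DO16}
Diederich, A., Oswald, P., 2016. Multi-stage sequential sampling models with
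finite or infinite time horizon and variable boundaries. Journal of
Mathematical Psychology 74, 128--145.

\bibitem[Esary et~al.(1967)]{EPW67}
Esary, J.~D., Proschan, F., Walkup, D.~W., 1967. Association of random
variables, with applications. Annals of Mathematical Statistics 38,
1466--1474.

\bibitem[Evans et~al.(2023)]{EPR23}
Evans, S., Pek\"oz, E.~A., Righter, R., 2023. Increasing gambler's ruin
duration and Brownian motion exit times. arXiv:2301.08328.

\bibitem[Fudenberg et~al.(2018)]{FSS18}
Fudenberg, D., Strack, P., Strzalecki, T., 2018. Speed, accuracy, and the
optimal timing of choices. American Economic Review 108, 3651--3684. See
Theorem~1 of arXiv:1505.03342.

\bibitem[Geng and Markowsky(2024)]{GM24}
Geng, X., Markowsky, G., 2024. Stochastic domination of exit times for random
walks and Brownian motion with drift. arXiv:2408.00277.

\bibitem[Karlin(1964)]{Karlin64}
Karlin, S., 1964. Total positivity, absorption probabilities and applications.
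Transactions of the American Mathematical Society 111, 33--107.

\bibitem[Karlin(1968)]{Karlin68}
Karlin, S., 1968. Total Positivity, Vol.~I. Stanford University Press.

\bibitem[Karlin and McGregor(1959)]{KM59}
Karlin, S., McGregor, J., 1959. Coincidence probabilities. Pacific Journal of
Mathematics 9, 1141--1164.

\bibitem[Laming(1968)]{Laming68}
Laming, D. R.~J., 1968. Information Theory of Choice-Reaction Times. Academic
Press.

\bibitem[Lebowitz(1974)]{Lebowitz74}
Lebowitz, J.~L., 1974. GHS and other inequalities. Communications in
Mathematical Physics 35, 87--92.

\bibitem[Newton and Vega~Coso(2026)]{NV26}
Newton, T., Vega~Coso, J.~A., 2026. Stochastic orders of the exit pair and the
monotone response to resetting. arXiv:2611.01756.

\bibitem[Ratcliff(1980)]{Ratcliff80}
Ratcliff, R., 1980. A note on modeling accumulation of information when the
rate of accumulation changes over time. Journal of Mathematical Psychology 21,
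178--184.

\bibitem[Ratcliff and Rouder(1998)]{RR98}
Ratcliff, R., Rouder, J.~N., 1998. Modeling response times for two-choice
decisions. Psychological Science 9, 347--356.

\bibitem[Roxin and Ledberg(2008)]{RL08}
Roxin, A., Ledberg, A., 2008. Neurobiological models of two-choice decision
making can be reduced to a one-dimensional nonlinear diffusion equation. PLoS
Computational Biology 4, e1000046.

\bibitem[Srivastava et~al.(2015)]{SFCLS15}
Srivastava, V., Feng, S.~F., Cohen, J.~D., Leonard, N.~E., Shenhav, A., 2015.
A martingale analysis of first passage times of time-dependent Wiener
diffusion models. arXiv:1508.03373.

\bibitem[Stone(1960)]{Stone60}
Stone, M., 1960. Models for choice-reaction time. Psychometrika 25, 251--260.

\bibitem[Wong and Wang(2006)]{WW06}
Wong, K.-F., Wang, X.-J., 2006. A recurrent network mechanism of time
integration in perceptual decisions. Journal of Neuroscience 26, 1314--1328.

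\end{thebibliography}}

\appendix

\section{Derivation of the results in \S\ref{sec:single} and
\S\ref{sec:two}}\label{app:single}

We first establish the fading property. For $x<y$ and $z<w$, total positivity
gives $K_h(x,z)K_h(y,w)\ge K_h(y,z)K_h(x,w)$. Dividing by $2(\zeta-w)$ and
letting $w\uparrow\zeta$, we obtain
\begin{equation}\label{eq:A1}
K_h(x,z)\,k^+(y,h)\ge K_h(y,z)\,k^+(x,h).
\end{equation}
Dividing this by $2(\zeta+z)$ and letting $z\downarrow-\zeta$ gives
\begin{equation}\label{eq:A2}
k^-(x,h)\,k^+(y,h)\ge k^-(y,h)\,k^+(x,h).
\end{equation}
If instead we multiply \eqref{eq:A1} by $k^+(z,\delta)$ and integrate over
$z$, the Markov property gives
\begin{equation}\label{eq:A3}
k^+(x,h+\delta)\,k^+(y,h)\ge k^+(y,h+\delta)\,k^+(x,h),\qquad\delta>0 .
\end{equation}
Thus $k^+(x,h)/k^+(y,h)$ is nondecreasing in $h$. This ratio is positive and
analytic, and by \eqref{eq:k} it tends to $0$ as $h\downarrow0$. It cannot be
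constant on any interval, so \eqref{eq:A3} is strict.

Let $p\preceq\tilde p$ be nonproportional. The first bracket in
\eqref{eq:comp} is then nonnegative, and positive on a set of positive
measure. Taking $A=k^+(\cdot,h+\delta)$ and $B=k^+(\cdot,h)$ shows that
$f^+_{\tilde p}/f^+_p$ is strictly decreasing. By the mirror-image argument,
$f^-_{\tilde p}/f^-_p$ is strictly increasing. Hence $L_{\tilde p}-L_p$ is
strictly decreasing. Taking $A=k^-(\cdot,h)$ and $B=k^+(\cdot,h)$, and using
\eqref{eq:A2}, shows that it is nonnegative for all $h$. It is therefore
positive. The surviving densities stay ordered because $K_h$ is TP$_2$. They
cannot become proportional, since $L_{\tilde p}-L_p$ would vanish afterwards.

We next establish \eqref{eq:cusp}, for a switch at $t_i$ from any smooth drift
$b(x)$ to $b(x)+\Delta$. The density $p=p(\cdot,t_i)$ is smooth on
$[-\zeta,\zeta]$, with $p(\zeta)=0$ and $p'(\zeta)=-2f^+(t_i)<0$. The forward
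equation $\partial_tp=\frac12p''-(bp)'$, evaluated at the threshold, gives
\begin{equation}\label{eq:bdry}
p''(\zeta)=2b(\zeta)\,p'(\zeta).
\end{equation}
So $p(\zeta-z)=2f^+(t_i)\big(z-b(\zeta)z^2\big)+O(z^3)$. If $\Phi$ is the
integral of the new drift, it follows that
\[
p(\zeta-z)\,e^{\Phi(\zeta)-\Phi(\zeta-z)}
=2f^+(t_i)\,(z+\Delta z^2)+O(z^3),\qquad0\le z\le2\zeta .
\]
Up to errors exponentially small in $1/h$, the integrals
$\int_0^{2\zeta}z^m\kappa(z,h)\,dz$ equal $1/2$, $\sqrt{2h/\pi}$ and $3h/2$
for $m=1,2,3$. Hence \eqref{eq:k} and its mirror image yield
\[
f^\pm(t_i+h)=f^\pm(t_i)\big(1\pm2\Delta\sqrt{2h/\pi}+O(h)\big).
\]
Taking logarithms, and replacing $h$ by $\sigma_{i+1}^2h$ to restore the
clock, gives \eqref{eq:cusp}.

\section{Derivation of the comparison principle}\label{app:compare}

We treat the more general dynamics $dx=(\mu(t)-\lambda x)\,dt+dW$, with the
same constant $\lambda$ in both models. Define
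\[
c(u)=\int_u^Te^{\lambda(v-u)}\mu(v)\,dv,
\]
and define $\tilde c$ likewise. We show that $c\le\tilde c$ on $[0,T]$ implies
$p(\cdot,T)\preceq\tilde p(\cdot,T)$. For $\lambda=0$ the hypothesis is
\eqref{eq:tail}, which is unaffected by the change of clock.

The process $y(u)=x(u)+c(u)$ satisfies $dy=-\lambda y\,du+dW$, with
$y(0)=c(0)$ and $y(T)=x(T)$. The constraint $|x(u)|\le\zeta(u)$ becomes
\[
y(u)\in I_u=[c(u)-\zeta(u),\,c(u)+\zeta(u)].
\]
The two models now have the same Gaussian transition kernels, which are
TP$_2$. They differ only in that the second starts higher and has its
intervals shifted upwards. This shift gives
$\mathbf 1_{I_u}\preceq\mathbf 1_{\tilde I_u}$.

Impose the constraint only at the times $jT/2^N$ with $0<j<2^N$. The two
densities after the first step are ordered. Each multiplication by the
indicators and each further transition preserves the order. Hence the
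resulting densities at time $T$ satisfy $p_N\preceq\tilde p_N$. As
$N\to\infty$, $p_N$ decreases to a density of $x(T)$ on the event that
$|x|\le\zeta$ throughout $[0,T)$. This event differs from $\{\tau\ge T\}$ by a
null set, since a path that touches a threshold almost surely crosses it
immediately. The desired inequality therefore holds almost everywhere, and
everywhere by continuity of $p$ and $\tilde p$.

\section{Derivation of the results in \S\ref{sec:multi} and
\S\ref{sec:thresholds}}\label{app:multi}

We will use the following \emph{continuity property}. Drive a sequence of
models by one Brownian path. Suppose that their integrated drifts and their
thresholds converge locally uniformly to locally Lipschitz limits, the
limiting threshold being positive. Then their decision times converge almost
surely, and on $\{\tau<\infty\}$ their responses eventually agree with the
limiting response. Indeed, the limiting path stays a positive distance from
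the thresholds on compact subintervals of $[0,\tau)$, and it crosses a
threshold immediately after $\tau$. If the drifts and thresholds are uniformly
bounded, the probability of absorption during each unit of time is bounded
below. The decision times then have uniform exponential tails, and the
conditional means converge as well.

\emph{Result (i), and sufficiency in (vi).} Allow the thresholds to vary. Let
$p^\circ$ be the surviving density of the model with the same thresholds and
the constant signal $s_i$, and let $T=t_{i-1}$. The function
$u\mapsto\int_u^T(s_i-\mu(v))\,dv$ is piecewise linear. If
$s_i\ge\bar s_{j,i}$ for all $j<i$, it is nonnegative at $t_0,\dots,t_{i-1}$
and hence on $[0,T]$. The comparison principle gives
\begin{equation}\label{eq:ref}
p(\cdot,t_{i-1})\preceq p^\circ(\cdot,t_{i-1}),
\end{equation}
and restriction to $(-\zeta_i,\zeta_i)$ preserves this relation. By the fading
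property and \eqref{eq:const}, the function $2s_i\zeta_i-L$ on $(t_{i-1},t_i)$
is either identically zero or positive and strictly decreasing. If the
thresholds are constant and $s_i\ne s_{i-1}$, then \eqref{eq:cusp} excludes
the first alternative. When $s_i\le\bar s_{j,i}$ for all $j<i$, exchange the
roles of $p$ and $p^\circ$.

\emph{Result (ii).} On the unit clock we may merge adjacent stages with equal
signals. If the signals are monotone, then (i) applies, strictly, to every
stage after the first. Since $L$ is continuous, it is monotone as claimed. Its
limit was found after \eqref{eq:stage}. Conversely, by \eqref{eq:cusp}, any
decrease of the signal makes $L$ fall and any increase makes it rise.

\emph{Result (iii).} If the signals are nondecreasing, (ii) shows that the two
conditional laws of $\tau$ are stochastically ordered. They are distinct
unless all $s_i$ are equal, which gives the assertions about the means.
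Suppose instead that $s_j>s_{j+1}$. Keep the duration of stage $j$ fixed, let
the earlier durations tend to $0$, and let $t_{j+1}\to\infty$ if it is finite.
The changes of clock converge locally uniformly and have slopes between fixed
positive constants. By the continuity property, the conditional means converge
to those of the two-stage model made of stages $j$ and $j+1$. In that model
errors are strictly slower on average. The reversed statement is proved in the
same way.

\emph{Result (iv).} The relation $p(\cdot,T)\preceq\tilde p(\cdot,T)$ gives
$r(x,T)\le\tilde r(x,T)$ for $x>0$. Now apply \eqref{eq:r}.

\emph{Result (v).} With a common Brownian path, $\tilde x=x+D\ge x$. If $x$
gives a correct response, so does $\tilde x$. Choose $u$ with $D(u)>0$. With
positive probability, $x$ survives until $u$, satisfies $x(u)>\zeta-D(u)$, and
later gives an error. On this event $\tilde x$ gives a correct response. Hence
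$\tilde P^+>P^+$.

Let $T_0\le T$ be the earliest time from which $D$ vanishes identically. Since
$\int_u^{T_0}(\mu-\tilde\mu)=D(u)\ge0$, we have
$\tilde p(\cdot,T_0)\preceq p(\cdot,T_0)$. The two drifts differ just before
$T_0$, so these densities are nonproportional by \eqref{eq:bdry}. After $T_0$
the models have the same stages. Applying the fading property to each of these
stages in turn gives $L>\tilde L$ on $(T_0,\infty)$.

\emph{Necessity in (vi).} Suppose that $\bar s=\bar s_{j,i}>s_i$. Use the
threshold $\varepsilon$ before stage $j$, the threshold $1/\varepsilon$ in
stages $j,\dots,i-1$, and the threshold $1$ in stage $i$. Put
$a=t_{i-1}-t_{j-1}$. As $\varepsilon\downarrow0$, the function
$p(\cdot,t_{i-1})/\prob[\tau\ge t_{j-1}]$ converges in $L^1$ to the Gaussian
density with mean $\bar sa$ and variance $a$. So $L(t_{i-1}+h)\to L_g(h)$
within stage $i$, where $g(x)=e^{\bar sx-x^2/2a}$ on $(-1,1)$. The initial
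density $e^{s_ix-x^2/2a}$ has constant log odds by \eqref{eq:stage}. Comparing
it with $g$, the fading property shows that $L_g$ is strictly decreasing.
Hence $L$ fails to be nondecreasing on $(t_{i-1},t_i)$ for small
$\varepsilon$. The case $\bar s_{j,i}<s_i$ is symmetric.

\emph{Result (vii).} Monotonicity within stages follows from
\eqref{eq:const} and (vi), so consider a switch at $t_i$. Write
$r(x)=r(x,t_i)$ and
\[
\rho(x)=r(x)+2s_{i+1}(\zeta_{i+1}-x),\qquad|x|<\zeta_i .
\]
By \eqref{eq:stage}, for $t_i<t<t_{i+1}$ the odds $e^{L(t)}$ are a weighted
average of $e^{\rho(x)}$ over $|x|<\min(\zeta_i,\zeta_{i+1})$.

Suppose that the signal and the threshold are nondecreasing. Apply
\eqref{eq:ref} to stage $i+1$. It says that $p/p^\circ$ is nonincreasing at
time $t_i$, so $\rho$ is nonincreasing by \eqref{eq:const}. Therefore
\[
L(t)\ge\rho(\zeta_i-)=L(t_i)+2s_{i+1}(\zeta_{i+1}-\zeta_i)\ge L(t_i).
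\]
Suppose instead that both are nonincreasing. Then $\rho$ is nondecreasing, and
so is $r$ because $s_{i+1}\ge0$. Therefore
\[
L(t)\le\rho(\zeta_{i+1}-)=r(\zeta_{i+1}-)\le r(\zeta_i-)=L(t_i).
\]
If $\zeta_{i+1}<\zeta_i$, there are atoms
$\nu^\pm(\{t_i\})=\int_{\zeta_{i+1}}^{\zeta_i}p(\pm x,t_i)\,dx$, whose log
ratio lies between $r(\zeta_{i+1})$ and $r(\zeta_i-)$. In both cases
$d\nu^+/d\nu^-$ has a monotone version, which gives \eqref{eq:fast} or its
reverse.

For gradually varying parameters, pass to the unit clock. Approximate the
signal and the threshold by their values on a grid of mesh $1/N$, holding them
constant after time $N$. These multistage models satisfy the hypotheses just
used. The limiting $\tau$ has no finite atoms, because $\tau=t$ requires
$|x(t)|=\zeta(t)$. By the continuity property, the inequality passes to the
limit for bounded intervals. It extends to unbounded intervals by monotone
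convergence.

\section{Derivation of the results in \S\ref{sec:random}}\label{app:random}

We first show that, for deterministic multistage drifts and constant $\sigma$
and $\zeta$,
\begin{equation}\label{eq:faster}
0\le\mu\le\tilde\mu\quad\Longrightarrow\quad
\prob[\tau\le t]\le\prob[\tilde\tau\le t]\quad\text{for all }t .
\end{equation}
Write $\check g(x)=g(-x)$, and let $\mathcal C$ be the class of integrable
log-concave functions $g$ with positive integral and $\check g\preceq g$. For
log-concave $g$ the kernel $g(y-x)$ is TP$_2$, and convolution preserves
log-concavity \citep{Karlin68}. So if $g_1,g_2\in\mathcal C$ and $g_1>0$
everywhere, then
\[
\check g_1*\check g_2\preceq g_1*\check g_2\preceq g_1*g_2 .
\]
These three functions are positive, and hence $g_1*g_2\in\mathcal C$. The
class contains $\chi=\mathbf 1_{[-\zeta,\zeta]}$, and it contains $\chi g$ for
every positive $g\in\mathcal C$. It also contains the Gaussian density
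$\varphi_a$ with mean $a\ge0$ and variance $\varepsilon$.

Monitor the process at the times $j\varepsilon$, $j=1,\dots,N$, where
$\varepsilon=t/N$. Let $a_j\ge0$ be the integral of the drift over the $j$-th
step, and fix an index $l$. Define
\[
p_0=\delta_0,\quad p_j=\chi\,(\varphi_{a_j}*p_{j-1}),\qquad
v_N=\chi,\quad v_j=\chi\,(\varphi_{a_{j+1}}*v_{j+1}).
\]
Here $v_j(-y)$ is the probability of passing checks $j,\dots,N$ given
$x(j\varepsilon)=y$. The probability of passing all $N$ checks is therefore
$g(-a_l)$, where $g=(\varphi_0*p_{l-1})*v_l$. The function $g$ belongs to
$\mathcal C$ and does not depend on $a_l$. For $0\le a<a'$, log-concavity and
$\check g\preceq g$ give
\[
g(-a)\ge\min\{g(-a'),g(a')\}=g(-a').
\]
So raising any $a_l$ cannot raise the survival probability. Raising them one
at a time, and letting $N\to\infty$ through powers of two, proves
\eqref{eq:faster}.

Now let $C$ be the indicator of a correct response, and let $F$ be the
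indicator of $\{\tau\le t\}$. Then
\[
\cov(C,F)=\expt\big[\cov(C,F\mid\xi)\big]
+\cov\big(\expt[C\mid\xi],\,\expt[F\mid\xi]\big).
\]
The first term is nonnegative by (ii). Both conditional expectations in the
second term are nondecreasing in each $\xi_j$, the first by the pathwise
argument used for (v) and the second by \eqref{eq:faster}. Bounded
nondecreasing functions of independent random variables have nonnegative
covariance \citep{EPW67}. Hence $\cov(C,F)\ge0$, which is the inequality in
(viii).

For the counterexample, let $t_1$ equal $\varepsilon$ or $1/\varepsilon$ with
equal probabilities. As $\varepsilon\downarrow0$, the continuity property
reduces the model to an equal mixture of the single-stage models with drifts
$\mu_2$ and $\mu_1$. Within each of these, $C$ and $\tau$ are independent. The
larger drift has the larger accuracy $1/(1+e^{-2s\zeta})$ and the smaller mean
decision time $(\zeta/\mu)\tanh(s\zeta)$. Hence $\cov(C,\tau)<0$ for small
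$\varepsilon$.

\section{Time-varying Ornstein-Uhlenbeck model}\label{app:ou}

Consider the model
\[
dx(t)=\big(\mu(t)-\lambda x(t)\big)\,dt+\sigma\,dW(t),\qquad x(0)=0,
\]
with constant $\lambda$, $\sigma$ and $\zeta$, and with stagewise drift rates
$\mu_1,\dots,\mu_n>0$. The integrator is leaky if $\lambda>0$ and
self-exciting if $\lambda<0$.
\begin{enumerate}
\item[(ix)] Errors are fast if and only if $\lambda\ge0$ and
$\mu_1\le\dots\le\mu_n$. They are slow if and only if $\lambda\le0$ and
$\mu_1\ge\dots\ge\mu_n$. For a single stage, $L$ is strictly increasing if
$\lambda>0$ and strictly decreasing if $\lambda<0$.
\end{enumerate}
We again set $\sigma=1$, which does not change the sign of $\lambda$.

\subsection{The single-stage O-U process}

Let $\mu>0$ be constant, and first let $\lambda>0$. Here
$\Phi(x)=\mu x-\lambda x^2/2$ and
\begin{equation}\label{eq:V}
V(-x)-V(x)=2\lambda\mu x .
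\end{equation}
Put $U(x,t)=e^{-\Phi(x)}p(x,t)$. We claim that
\begin{equation}\label{eq:U}
U(x,t+\delta)\,U(-x,t)\ge U(-x,t+\delta)\,U(x,t)
\qquad\text{for }0<x<\zeta\text{ and }t,\delta>0 .
\end{equation}
By \eqref{eq:r}, this implies that $L$ is nondecreasing.

Let $\varphi$ be the centered Gaussian density with variance
$\varepsilon=2^{-N}$, and define
\[
w=\mathbf 1_{[-\zeta,\zeta]}\,e^{-\varepsilon V},\qquad U_0=\delta_0,\qquad
U_{j+1}=w\,(\varphi*U_j).
\]
Then $U_j(x)$ is a Gaussian density times the expectation of
$\prod_{l=1}^jw(B(l\varepsilon))$ over a Brownian bridge $B$ from $0$ to $x$.
By Girsanov's theorem and bounded convergence,
$U_{t/\varepsilon}(x)\to U(x,t)$ for dyadic $t>0$ and $|x|<\zeta$. We also
have
\begin{equation}\label{eq:lean}
U_j(x)\ge U_j(-x)\ge0\qquad\text{for }x>0,\ j\ge1 .
\end{equation}
Indeed, convolution with $\varphi$ preserves this property because
$\varphi(x-y)\ge\varphi(x+y)$ for $x,y>0$. Multiplication by $w$ preserves it
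by \eqref{eq:V}.

Fix $m\ge1$, and combine two copies of the process, one of them $m$ steps
older:
\[
G_j(x,y)=U_{j+m}(x)\,U_j(-y)-U_{j+m}(-y)\,U_j(x).
\]
We obtain $G_{j+1}$ from $G_j$ by convolving with $\varphi(x)\varphi(y)$ and
then multiplying by $\Omega=w(x)w(-y)$. Use square brackets for the rotated
coordinates $\alpha=(x+y)/\sqrt2$ and $\beta=(x-y)/\sqrt2$. Changing the sign
of $\alpha$ sends $(x,y)$ to $(-y,-x)$, so $G_j$ is odd in $\alpha$. We prove
by induction that
\begin{equation}\label{eq:cone}
G_j[\alpha,\beta]\ge\big|G_j[\alpha,-\beta]\big|
\qquad\text{for }\alpha,\beta>0 .
\end{equation}

For $j=0$ this is an inequality between measures. In the half-plane
$\alpha>0$, the measure $G_0$ has linear density $U_m(z)$ at the point $(z,0)$
and $-U_m(-z)$ at its mirror image $(0,z)$, for $z>0$. So \eqref{eq:cone}
follows from \eqref{eq:lean}.

For the inductive step, \eqref{eq:cone} says that both
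$H_\pm[\alpha,\beta]=G_j[\alpha,\beta]\pm G_j[\alpha,-\beta]$ are nonnegative
on the quadrant $\alpha,\beta>0$. Both are odd in $\alpha$, while $H_+$ is
even and $H_-$ is odd in $\beta$. Since
$\varphi(x)\varphi(y)=\varphi(\alpha)\varphi(\beta)$, convolution sends
$H_\pm$ to
\[
\iint_{\alpha',\beta'>0}H_\pm[\alpha',\beta']\,
\big(\varphi(\alpha-\alpha')-\varphi(\alpha+\alpha')\big)
\big(\varphi(\beta-\beta')\pm\varphi(\beta+\beta')\big)\,d\alpha'\,d\beta',
\]
which is nonnegative on the quadrant. Thus convolution preserves
\eqref{eq:cone}. Multiplication by $\Omega$ preserves it too, because
\eqref{eq:V} gives
\[
\Omega[\alpha,\beta]=e^{2\varepsilon\lambda\mu(x-y)}\,\Omega[\alpha,-\beta]
\ge\Omega[\alpha,-\beta]\ge0\qquad\text{for }\beta>0 .
\]
This completes the induction. Letting $\beta\downarrow0$ gives $G_j(x,x)\ge0$
for $0<x<\zeta$ and $j\ge1$. Taking $j=t/\varepsilon$ and
$m=\delta/\varepsilon$, and letting $N\to\infty$, proves \eqref{eq:U} for
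dyadic $t$ and $\delta$. The general case follows by continuity.

If $\lambda<0$, the same argument applies to $U(-x,t)$ and the potential
$V(-x)$. It shows that $L$ is nonincreasing.

It remains to prove strictness. The function $L$ is analytic, and
$L(0+)=2\mu\zeta$ by \eqref{eq:k}. If it were constant on an interval, it
would equal $2\mu\zeta$ everywhere, and $P^+/P^-$ would equal $e^{2\mu\zeta}$.
However, the scale function of the process gives
\[
\frac{P^+}{P^-}=\frac{\int_0^\zeta e^{4\mu x}\,e^{-2\mu x+\lambda x^2}\,dx}
{\int_0^\zeta e^{-2\mu x+\lambda x^2}\,dx}.
\]
The derivative of this ratio in $\lambda$ is a covariance of the strictly
increasing functions $e^{4\mu x}$ and $x^2$ on $(0,\zeta)$, and so is
positive. The ratio therefore equals $e^{2\mu\zeta}$ only at $\lambda=0$.

\subsection{The multistage O-U process}

Suppose that $\lambda\ge0$ and $\mu_1\le\dots\le\mu_n$. The first stage is
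covered by the preceding subsection, or by \eqref{eq:const} if $\lambda=0$.
For $i\ge2$, let $p^\circ$ and $L^\circ$ belong to the single-stage O-U model
with drift rate $\mu_i$. Since $\mu(t)\le\mu_i$ before stage $i$,
\ref{app:compare} gives $p(\cdot,t_{i-1})\preceq p^\circ(\cdot,t_{i-1})$. By
the fading property, $L^\circ-L$ is nonincreasing during stage $i$. Since
$L^\circ$ is nondecreasing, so is $L$. The derivation of \eqref{eq:cusp}
covers the O-U model, so $L$ is continuous at the switches and errors are
fast. If $\lambda\le0$ and $\mu_1\ge\dots\ge\mu_n$, every inequality is
reversed and errors are slow.

Conversely, suppose that $L$ is monotone. The strict single-stage result,
applied during the first stage, forces the stated sign of $\lambda$. Equation
\eqref{eq:cusp} forces the stated sign of each $\mu_{i+1}-\mu_i$. This proves
(ix).

\end{document}
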